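# A MIDPOINT PROOF OF THE CONVERGENCE OF SAMPLE PARETO SETS IN STRICTLY CONVEX STOCHASTIC MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a Stochastic Multi-Objective Optimization Problem on a compact convex set, with continuous, integrably dominated and strictly convex random objectives. Bonnel and Collonge proved that, under i.i.d. sampling, the weakly Pareto sets of its Sample Average Approximations converge almost surely to the true weakly Pareto set in the Hausdorff-Pompeiu distance. We give a short, self-contained proof in which one inequality at the midpoint of two points bounds both deviations. It uses no scalarization theorem and no Set Valued Analysis, and strict convexity may be weakened to strict quasiconvexity of the expected objectives. The convergence results for the minimization of a further expectation over the weakly Pareto set follow directly.

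We also show that the two outcome space theorems in the preprint of Bonnel and Collonge, which assume no convexity, are false as stated. We prove them under the additional condition that the Pareto outcomes are dense in the weakly Pareto outcomes.

**Keywords:** Optimization over a Pareto Set, Stochastic Multi-Objective Optimization, Sample Average Approximation, Hausdorff-Pompeiu Distance, Strict Quasiconvexity

**AMS:** 90C29, 90C15, 90C31.

## 1. INTRODUCTION

A Multi-Objective Optimization Problem asks to minimize a vector function $g=(g^1,\dots,g^r)$ over a set $S$. With inequalities between vectors understood componentwise, a point $x\in S$ is called

- a *Pareto solution* if no $y\in S$ satisfies $g(y)\le g(x)$ and $g(y)\ne g(x)$,
- a *weakly Pareto solution* if no $y\in S$ satisfies $g(y)<g(x)$.

We denote the corresponding sets by $E(g)$ and $E^w(g)$, so that $E(g)\subset E^w(g)$.

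These sets are usually large, and since Philip [11] a standard way to select a solution has been to minimize an additional criterion over them (see the survey [16]). When the objectives are expectations, one often replaces them by empirical means. This is the Sample Average Approximation (SAA) method, studied for several objectives by Fliege and Xu [6] and, at the level of stationary points, by Li, Wang and Chen [8]. To justify the selection step, two facts are needed: every SAA solution is near a true solution, and every true solution is near an SAA solution.

For strictly convex problems on a compact convex set, these two facts form the main theorem of Bonnel and Collonge [4, Theorem 4.2]. They are proved there by different methods. The first is derived from the convergence of the images of the feasible set and from a stability theorem in Luc's book [9]. The second rests on the linear scalarization theorem for convex problems, a cluster point argument and the Ascoli-Arzelà Theorem. Deterministic convergence results of the same type, which also allow the feasible set to vary, were obtained by Lucchetti and Miglierina [10] and by Lalitha and Chatterjee [7] in terms of upper and lower Painlevé-Kuratowski limits.

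Our observation is that the two facts are instances of one statement. Take two problems close to the true one, and a weakly Pareto solution $x$ of the first. Choose a Pareto solution $y$ of the second which is at least as good as $x$ for the second problem. If $y$ were far from $x$, their midpoint would be strictly better than $x$ for the first problem. Hence $y$ is near $x$. Since the two problems can be exchanged, there is no second half to prove.

The ingredients are classical. The existence of $y$ is the *domination property*, whose use in stability theory goes back at least to Tanino and Sawaragi [14]. Bednarczuk [1, 2] combines properties of this kind with growth conditions to obtain quantitative stability. Súkeník and Lampert [13] use a dominating point to compare the objective values of empirical and true Pareto solutions. The midpoint comes from the usual proof that weakly Pareto solutions of a strictly quasiconvex problem are Pareto solutions. Our contribution is to arrange these ideas into one symmetric estimate which replaces both parts of the proof in [4].

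The paper is arranged as follows. Section 2 states the problems. Section 3 gives the hypotheses and proves the two standard facts that we need. In section 4 we prove the main theorem of [4] and its consequence for optimal values and solutions [4, Theorem 4.3], both under a weaker convexity hypothesis. Section 5 gives a corrected form of the outcome space results [4, Theorems 5.1 and 5.2], and section 6 gives a linear counterexample to their original form. Statement numbers in [4], and our comments on those statements, refer to the 2013 preprint; we have not compared it with the journal version.

## 2. PROBLEM STATEMENT

Let $S\subset\mathbb R^n$, and let $\xi$ be a random vector with support $\Xi\subset\mathbb R^d$. Let $F^j:S\times\Xi\to\mathbb R$, $j=0,\dots,r$, be Borel measurable in the second variable. Given a sample $\xi_1,\xi_2,\dots$, put

$$f^j(x)=\mathbb E\big[F^j(x,\xi)\big],\qquad f^j_N(x)=\frac1N\sum_{k=1}^N F^j(x,\xi_k).$$

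The true and the SAA vector objectives are $f=(f^1,\dots,f^r)$ and $f_N=(f_N^1,\dots,f_N^r)$. We abbreviate

$$E=E(f),\qquad E^w=E^w(f),\qquad E_N=E(f_N),\qquad E^w_N=E^w(f_N).$$

In the **decision space**, the true problem and its approximation are

$$(D)\quad V=\min_{x\in E^w}f^0(x),\qquad\qquad (D_N)\quad V_N=\min_{x\in E^w_N}f^0_N(x).$$

In the **outcome space**, for a continuous function $\varphi:\mathbb R^r\to\mathbb R$, they are

$$(O)\quad U=\inf_{x\in E}\varphi(f(x)),\qquad\qquad (O_N)\quad U_N=\inf_{x\in E_N}\varphi(f_N(x)).$$

## 3. PRELIMINARIES

We keep the hypotheses of [4] and their numbering.

$(H_0)$ The set $S$ is nonempty and compact.

$(H_1)$ The vectors $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

$(H_2)$ For $j=0,\dots,r$, the function $F^j(\cdot,\xi)$ is almost surely continuous on $S$.

$(H_3)$ For $j=0,\dots,r$, there is an integrable $K^j(\xi)$ such that $\sup_{x\in S}|F^j(x,\xi)|\le K^j(\xi)$ almost surely.

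$(H_4)$ The set $S$ is convex.

$(H_5)$ For $j=1,\dots,r$, the function $F^j(\cdot,\xi)$ is almost surely strictly convex on $S$.

In place of $(H_5)$ we only need the following condition, which holds whenever the expected objectives are strictly quasiconvex.

$(H_5')$ For $j=1,\dots,r$ and distinct $x,y\in S$, we have $f^j\big(\frac{x+y}2\big)<\max\{f^j(x),f^j(y)\}$.

**Remark 3.1.** *Under $(H_3,H_4)$, hypothesis $(H_5)$ implies $(H_5')$. Indeed, for $x\ne y$ the integrable random variable $\frac12F^j(x,\xi)+\frac12F^j(y,\xi)-F^j\big(\frac{x+y}2,\xi\big)$ is almost surely positive, so its expectation is positive.*

**Definition 3.1.** *For nonempty bounded subsets $A,B$ of a Euclidean space, put $d(x,B)=\inf_{y\in B}\|x-y\|$. The deviation and the Hausdorff-Pompeiu distance are*

$$\mathbb D(A,B)=\sup_{x\in A}d(x,B),\qquad \mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}.$$

For a scalar or vector function $g$ on $S$, we write $\|g\|_\infty=\max_j\sup_{x\in S}|g^j(x)|$.

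The first lemma is the Uniform Law of Large Numbers, which [4] quotes from [12, Theorem 7.48]. We include the standard proof for completeness.

**Lemma 3.1.** *Assume $(H_0)$–$(H_3)$. Then $f^0,\dots,f^r$ are continuous. Almost surely, all the functions $f_N^j$ are continuous and $\|f^j_N-f^j\|_\infty\to0$ for $j=0,\dots,r$.*

*Proof.* Fix $j$. After setting $F^j$ and $K^j$ equal to zero on a null set of values of $\xi$, we may suppose that $(H_2,H_3)$ hold everywhere. Then each $f_N^j$ is continuous. For $m\ge1$, let

$$w_m(\xi)=\sup\big\{|F^j(x,\xi)-F^j(y,\xi)| : x,y\in S,\ \|x-y\|<1/m\big\}.$$

This function is measurable, since $x,y$ may be restricted to a countable dense subset of $S$. We have $w_m\le 2K^j$, and $w_m\to0$ pointwise by uniform continuity. Hence $\mathbb E[w_m(\xi)]\to0$ by dominated convergence. As $|f^j(x)-f^j(y)|\le\mathbb E[w_m(\xi)]$ when $\|x-y\|<1/m$, the function $f^j$ is continuous.

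Cover $S$ by open balls of radius $1/m$ with centers in a finite set $T_m\subset S$. Then

$$\|f_N^j-f^j\|_\infty\le\frac1N\sum_{k=1}^Nw_m(\xi_k)+\max_{x\in T_m}|f^j_N(x)-f^j(x)|+\mathbb E[w_m(\xi)].$$

By the Strong Law of Large Numbers, almost surely, for every $m$ the right-hand side tends to $2\mathbb E[w_m(\xi)]$ as $N\to\infty$. Now let $m\to\infty$. □

All the convergence statements below hold on the event of probability one given by this lemma. The second lemma is the domination property, again with its standard proof (compare [4, Lemma 5.2]).

**Lemma 3.2.** *Assume $(H_0)$, and let $g:S\to\mathbb R^r$ be continuous. For every $x\in S$ there is $y\in E(g)$ with $g(y)\le g(x)$. In particular, $E(g)$ and $E^w(g)$ are nonempty.*

*Proof.* Let $y$ minimize $g^1+\dots+g^r$ on the nonempty compact set $\{z\in S: g(z)\le g(x)\}$. A point $z$ with $g(z)\le g(y)$ and $g(z)\ne g(y)$ would belong to this set and give a smaller sum. Thus $y\in E(g)$. □

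## 4. RESULTS IN THE DECISION SPACE $\mathbb R^n$

The first limit in the following theorem, under $(H_5)$, is [4, Theorem 4.2].

**Theorem 4.1.** *Assume $(H_0)$–$(H_4)$, and either $(H_5)$ or $(H_5')$. Then, almost surely,*

$$\lim_{N\to\infty}\mathbb H(E^w_N,E^w)=0\qquad\text{and}\qquad\lim_{N\to\infty}\mathbb H(E_N,E)=0.$$

We deduce it from one deterministic lemma.

**Lemma 4.1.** *Assume $(H_0,H_4)$, and let $f:S\to\mathbb R^r$ be a continuous function satisfying $(H_5')$. For every $\epsilon>0$ there is $\delta>0$ such that, for all continuous $u,v:S\to\mathbb R^r$,*

$$\|u-f\|_\infty+\|v-f\|_\infty<\delta/2\quad\Longrightarrow\quad\mathbb D\big(E^w(u),E(v)\big)\le\epsilon .$$

*Proof.* The pairs $(x,y)\in S\times S$ with $\|x-y\|\ge\epsilon$ form a compact, possibly empty, set. By $(H_5')$ and continuity, there is $\delta>0$ such that all these pairs satisfy

$$f^j\Big(\frac{x+y}2\Big)\le\max\{f^j(x),f^j(y)\}-\delta,\qquad j=1,\dots,r. \tag{1}$$

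Put $a=\|u-f\|_\infty$ and $b=\|v-f\|_\infty$, and suppose that $2a+2b<\delta$. Let $x\in E^w(u)$. Lemma 3.2 gives $y\in E(v)$ with $v(y)\le v(x)$, hence $f^j(y)\le f^j(x)+2b$ for all $j$. If $\|x-y\|\ge\epsilon$, then by (1) the midpoint $z=\frac{x+y}2\in S$ satisfies, for all $j$,

$$u^j(z)\ \le\ f^j(z)+a\ \le\ f^j(x)+a+2b-\delta\ \le\ u^j(x)+2a+2b-\delta\ <\ u^j(x).$$

This contradicts $x\in E^w(u)$. Therefore $\|x-y\|<\epsilon$. □

*Proof of Theorem 4.1.* By Remark 3.1, $(H_5')$ holds in both cases. Fix a sample for which the conclusions of Lemma 3.1 hold. Let $\epsilon>0$, and take $\delta$ from Lemma 4.1. For all large $N$ we have $\|f_N-f\|_\infty<\delta/2$. Taking $(u,v)=(f_N,f)$ and then $(u,v)=(f,f_N)$, we get

$$\mathbb D(E^w_N,E)\le\epsilon,\qquad\mathbb D(E^w,E_N)\le\epsilon.$$

Since $E\subset E^w$ and $E_N\subset E_N^w$, both distances in the theorem are at most $\epsilon$. □

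**Remark 4.1.** *The same proof gives an error bound. Assume $(H_0)$–$(H_4)$, and suppose that $f^j-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$ and all $j=1,\dots,r$. Then (1) holds with $\delta=\mu\epsilon^2/8$. Hence, almost surely, for every $N$,*

$$\mathbb H(E^w_N,E^w)\le4\sqrt{\|f_N-f\|_\infty/\mu}.$$

*No convexity of $f_N$ is required. For Lipschitz estimates in the case of smooth objectives and linear perturbations, see [3].*

We turn to problem $(D)$. For continuous $g$, the set $S\setminus E^w(g)=\bigcup_{y\in S}\{x\in S: g(y)<g(x)\}$ is open in $S$. So $E^w(g)$ is compact, and the minima in $(D)$ and, almost surely, in $(D_N)$ are attained. The next result contains [4, Theorem 4.3].

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, the following holds almost surely: $V_N\to V$, and for every choice of optimal solutions $x_N^*$ of $(D_N)$, each cluster point of $(x_N^*)$ is an optimal solution of $(D)$.*

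*Proof.* Fix a sample as above. Put $h_N=\mathbb H(E^w_N,E^w)$, $\eta_N=\|f_N^0-f^0\|_\infty$ and

$$\omega(t)=\max\{|f^0(x)-f^0(y)|: x,y\in S,\ \|x-y\|\le t\}.$$

Every point of either of the compact sets $E^w_N$, $E^w$ is within $h_N$ of a point of the other. Thus

$$|V_N-V|\le\eta_N+\omega(h_N),$$

which tends to zero because $f^0$ is uniformly continuous. Moreover, $d(x_N^*,E^w)\le h_N\to0$ and $|f^0(x_N^*)-V_N|\le\eta_N\to0$. Hence every cluster point $x^*$ satisfies $x^*\in E^w$ and $f^0(x^*)=V$. □

## 5. RESULTS IN THE OUTCOME SPACE $\mathbb R^r$

We now drop all convexity hypotheses. It is stated in [4, Theorems 5.1 and 5.2] that $(H_0)$–$(H_3)$ imply, almost surely,

$$\mathbb H\big(f_N(E_N),f(E)\big)\to0\qquad\text{and}\qquad U_N\to U. \tag{2}$$

Both assertions can fail, because a limit of SAA Pareto outcomes may be only weakly Pareto. The gap between Pareto and weakly Pareto solutions is a known obstacle in deterministic stability theory (see e.g. [14, 15]). We shall exclude it by the condition

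$(H_6)$ The set $f(E^w)$ is contained in the closure of $f(E)$.

We first record what holds without it. The first limit below is [4, Proposition 5.2]; we follow the argument given there, with a finite net in place of the Ascoli-Arzelà Theorem.

**Proposition 5.1.** *Under $(H_0)$–$(H_3)$, almost surely,*

$$\mathbb D\big(f(E),f_N(E_N)\big)\to0\qquad\text{and}\qquad\mathbb D\big(f_N(E_N),f(E^w)\big)\to0.$$

*Proof.* Fix a sample for which the conclusions of Lemma 3.1 hold.

Let $x\in E$. By Lemma 3.2, choose $y_N\in E_N$ with $f_N(y_N)\le f_N(x)$. Every cluster point $y$ of $(y_N)$ satisfies $f(y)\le f(x)$, hence $f(y)=f(x)$. As $S$ is compact, it follows that $f_N(y_N)\to f(x)$. For $\epsilon>0$, the bounded set $f(E)$ contains a finite $\epsilon$-net. Applying the above to each point of this net gives $\limsup_N\mathbb D(f(E),f_N(E_N))\le\epsilon$. This proves the first limit.

If the second limit failed, there would be $\epsilon>0$ and, along a subsequence, points $x_N\in E_N$ with $x_N\to x\in S$ and $d(f_N(x_N),f(E^w))\ge\epsilon$. Since $f_N(x_N)\to f(x)$, we would have $x\notin E^w$, so $f(z)<f(x)$ for some $z\in S$. Then $f_N(z)<f_N(x_N)$ for large $N$ in the subsequence, contradicting $x_N\in E_N$. □

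**Theorem 5.1.** *Assume $(H_0)$–$(H_3)$ and $(H_6)$. Then, almost surely, (2) holds for every continuous $\varphi$.*

*Proof.* By $(H_6)$, the sets $f(E)$ and $f(E^w)$ have the same closure, so Proposition 5.1 gives the first limit. The sets $f(E)$ and $f_N(E_N)$, $N\ge1$, lie in one compact set, on which $\varphi$ is uniformly continuous. Given $\epsilon>0$, for large $N$ every value of $\varphi$ on either of $f(E)$, $f_N(E_N)$ is therefore within $\epsilon$ of a value of $\varphi$ on the other. Thus $|U_N-U|\le\epsilon$. □

The next proposition shows that no weaker condition on $S$ and $f$ alone can replace $(H_6)$. We use the classical fact that the simple symmetric random walk almost surely visits every integer infinitely often [5]. Consequently, if $\xi=\pm1$ with equal probabilities, then almost surely the mean $m_N=\frac1N\sum_{k=1}^N\xi_k$ is positive for infinitely many $N$ and negative for infinitely many $N$.

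**Proposition 5.2.** *Assume $(H_0)$, and let $f:S\to\mathbb R^r$ be a continuous function for which $(H_6)$ fails. Then there are a stochastic problem satisfying $(H_1)$–$(H_3)$ with expected objective $f$, and a continuous $\varphi$, such that both assertions in (2) fail almost surely.*

*Proof.* Choose $x_0\in E^w$ with $c=d(f(x_0),f(E))>0$. Let $\xi=\pm1$ with equal probabilities, and put

$$F^0=0,\qquad F^j(x,\xi)=f^j(x)+\xi\|x-x_0\|\quad(1\le j\le r),\qquad\varphi(p)=\|p-f(x_0)\|.$$

Then $f_N^j(x)=f^j(x)+m_N\|x-x_0\|$. Suppose that $m_N>0$. A point $y\ne x_0$ with $f_N(y)\le f_N(x_0)$ would satisfy $f(y)<f(x_0)$, which is impossible. Hence $x_0\in E_N$ and $f(x_0)=f_N(x_0)\in f_N(E_N)$. So, almost surely, for infinitely many $N$ we have $\mathbb H(f_N(E_N),f(E))\ge c$ and $U_N=0$, whereas $U=c$. □

## 6. AN ILLUSTRATIVE EXAMPLE

Let $S=[0,1]$, let $\xi=\pm1$ with equal probabilities, and consider the linear bi-objective problem given by

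$$F^1(x,\xi)=x,\qquad F^2(x,\xi)=\xi x,$$

with $F^0=0$ and $\varphi(p_1,p_2)=-p_1$. For an i.i.d. sample, $(H_0)$–$(H_4)$ hold. We have $f(x)=(x,0)$ and $f_N(x)=(x,m_Nx)$, so that

$$E=\{0\},\qquad E^w=[0,1],\qquad U=0.$$

Almost surely, each of the following two cases occurs for infinitely many $N$.

- If $m_N>0$, both SAA objectives are strictly increasing. Then $E^w_N=\{0\}$ and $\mathbb H(E^w_N,E^w)=1$. Thus strict convexity cannot be replaced by convexity in Theorem 4.1.
- If $m_N<0$, one SAA objective is strictly increasing and the other is strictly decreasing. Then $E_N=[0,1]$, so $\mathbb D(f_N(E_N),f(E))\ge1$ and $U_N=-1$. Thus Proposition 5.3 and Theorems 5.1 and 5.2 of the preprint [4] do not hold under $(H_0)$–$(H_3)$ alone.

## REFERENCES

[1] E. M. BEDNARCZUK, *Hölder-like properties of minimal points in vector optimization,* Control Cybernet., **31**(3), 2002.

[2] E. M. BEDNARCZUK, *Stability analysis for parametric vector optimization problems,* Dissertationes Math., **442**, 2007.

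[3] M. BIANCHI, E. MIGLIERINA, E. MOLHO AND R. PINI, *Some results on condition numbers in convex multiobjective optimization,* arXiv:1201.5795, 2012.

[4] H. BONNEL AND J. COLLONGE, *Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem,* preprint, optimization-online.org/2013/01/3733/, 2013. Journal version: J. Optim. Theory Appl., **162**, 405-427, 2014.

[5] W. FELLER, *An Introduction to Probability Theory and Its Applications,* Vol. I, 3rd ed., Wiley, New York, 1968.

[6] J. FLIEGE AND H. XU, *Stochastic multiobjective optimization: sample average approximation and applications,* J. Optim. Theory Appl., **151**, 135-162, 2011.

[7] C. S. LALITHA AND P. CHATTERJEE, *Stability for properly quasiconvex vector optimization problem,* J. Optim. Theory Appl., **155**, 492-506, 2012.

[8] Y. LI, L. WANG AND X. CHEN, *An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization,* arXiv:2609.02722, 2026.

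[9] D. T. LUC, *Theory of Vector Optimization,* Lecture Notes in Econom. and Math. Systems 319, Springer, Berlin, 1989.

[10] R. LUCCHETTI AND E. MIGLIERINA, *Stability for convex vector optimization problems,* Optimization, **53**, 517-528, 2004.

[11] J. PHILIP, *Algorithms for the vector maximization problem,* Math. Program., **2**, 207-229, 1972.

[12] A. SHAPIRO, D. DENTCHEVA AND A. RUSZCZYŃSKI, *Lectures on Stochastic Programming: Modeling and Theory,* MPS/SIAM Ser. Optim., 2009.

[13] P. SÚKENÍK AND C. H. LAMPERT, *Generalization in multi-objective machine learning,* arXiv:2208.13499, 2022.

[14] T. TANINO AND Y. SAWARAGI, *Stability of nondominated solutions in multicriteria decision-making,* J. Optim. Theory Appl., **30**, 229-253, 1980.

[15] S. W. XIANG AND Y. H. ZHOU, *On essential sets and essential components of efficient solutions for vector optimization problems,* J. Math. Anal. Appl., **315**, 317-326, 2006.

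[16] Y. YAMAMOTO, *Optimization over the efficient set: overview,* J. Global Optim., **22**, 285-317, 2002.
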